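\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{float,algorithm,enumitem,cite}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\zer}{\operatorname{zer}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ii}{\mathrm{i}}

\title{The Worst-Case Cost of Suppressing Residual Oscillations and its
Application to Splitting Algorithms for Comonotone Inclusions}
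\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much acceleration survives when oscillations of the
fixed-point residual are suppressed. We consider all deterministic methods, with
arbitrary memory and adaptivity, whose squared residual grows by a factor of at
most $1+\delta$ from each evaluated point to the next, on every nonexpansive map
with a fixed point in a separable infinite-dimensional Hilbert space. For
$0\le\delta\le1$, their best worst-case residual after $N$ steps from unit
distance has the exact order $(N+\delta N^2)^{-1/2}$. In particular, no method
with a guaranteed nonincreasing residual improves on the order of the
Krasnosel'ski\u{\i}--Mann iteration. For such methods we also find the optimal
constant: the minimax residual is $(1+o(1))/\sqrt{eN}$, half that of the best
Krasnosel'ski\u{\i}--Mann iteration. The optimal order is attained by a Halpern
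iteration with an explicit adaptive weight, which needs neither the horizon nor
the distance to the solutions. As an application, the same order is optimal for
forward-backward splitting with a maximal comonotone operator, a cocoercive
operator and a fixed admissible step size.
\end{abstract}

\section{Introduction}

Let $\Hs$ be a real Hilbert space. Our starting point is the inclusion
\begin{equation}\label{eq:inclusion}
0\in(A+B)(x),
\end{equation}
in which $A:\Hs\rightrightarrows\Hs$ is maximal $\rho$-comonotone \cite{BMW} and
$B:\Hs\to\Hs$ is $\nu$-cocoercive. Its solutions are the zeros of the
forward-backward residual $R_\gamma:=\Id-J_{\gamma A}\circ(\Id-\gamma B)$, which
is cocoercive for suitable $\gamma$. Thus \eqref{eq:inclusion} is a fixed-point
problem $x=Tx$ for a nonexpansive map $T$, and every such problem arises in this
way. We write $r_k:=\|x_k-Tx_k\|$ for the residual of an iterate and
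$D:=\dist(x_0,\Fix T)$.

The classical method is the Krasnosel'ski\u{\i}--Mann iteration
\begin{equation}\label{eq:KM}
x_{k+1}=(1-\alpha_k)x_k+\alpha_kTx_k .
\end{equation}
For $\alpha_k\in[0,1]$ its residual never increases. For $\alpha_k=\frac12$, Gu
and Yang \cite{GY} found its exact worst case, which is $(2+o(1))D/\sqrt{eN}$
after $N$ steps. Halpern's iteration \cite{Halpern},
\begin{equation*}
x_{k+1}=\mu_kx_0+(1-\mu_k)Tx_k ,
\end{equation*}
is much faster. Sabach and Shtern \cite{SS} proved the order $1/N$, Lieder
\cite{Lieder} and Kim \cite{Kim} obtained $r_N\le2D/(N+1)$, and Park and Ryu
\cite{PR} showed that no deterministic method does better. Many other
accelerated schemes are now known \cite{BN,YG}.

The residuals of accelerated methods need not decrease, and much work aims to
damp their oscillations. A standard device is Hessian-driven damping
\cite{AABR,AAV}. For \eqref{eq:inclusion}, Tang and Dong \cite{TD} recently
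studied the system
\begin{equation*}
\ddot x(t)+\alpha(t)\dot x(t)
+\beta(t)\frac{d}{dt}\frac{R_{\gamma(t)}(x(t))}{\lambda(t)}
+b(t)\frac{R_{\gamma(t)}(x(t))}{\lambda(t)}=0
\end{equation*}
and derived from it a double inertial Halpern splitting algorithm. Their rate
$o(t^{-2})$ concerns $R_\gamma/\lambda(t)$ with $\lambda(t)$ of order $t^2$, and
gives no rate for $R_\gamma$ itself. In their split feasibility experiment, the
algorithm is both faster and less oscillatory than its single inertial
counterpart. This raises a basic question. Can any method guarantee an
accelerated rate together with a residual that does not oscillate?

The known lower bounds of order $N^{-1/2}$ do not answer it, because they
restrict the form of the method, for instance to stationary linear iterations
\cite{GPDO} or to iterations like \eqref{eq:KM} \cite{DW,CC}. Closest in spirit
is the work of Jia, Shehu and Yao \cite{JSY}. They use operators that agree on
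the observed history to limit what can be certified about an Anderson-type
candidate, and they count the evaluations that a safeguard needs per iteration.
To our knowledge, the best rate compatible with a nonincreasing residual has not
been determined.

We place no restriction on the form of the method and require only that
\begin{equation}\label{eq:rebound}
r_{k+1}^2\le(1+\delta_k)\,r_k^2\qquad(0\le k<N)
\end{equation}
on every nonexpansive map with a fixed point. Let $E_N(\delta)$ be the best
worst-case value of $r_N$, for $D\le1$, among deterministic methods that satisfy
\eqref{eq:rebound} with $\delta_k\equiv\delta$ (Definition~\ref{def:method}).

\begin{theorem}\label{thm:main}
Let $\Hs$ be separable and infinite-dimensional.
\begin{enumerate}[label=(\roman*)]
\item For all $N\ge1$ and $\delta\in[0,1]$,
\[
\frac{1}{8\sqrt{(N+1)(1+\delta N)}}\le E_N(\delta)
\le\frac{204}{\sqrt{(N+1)(1+\delta N)}} .
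\]
\item $\displaystyle\lim_{N\to\infty}\sqrt{eN}\,E_N(0)=1$.
\end{enumerate}
\end{theorem}

Hence no choice of inertia, damping, anchoring or adaptive parameters combines a
guaranteed nonincreasing residual with a worst-case rate $o(N^{-1/2})$. On the
other hand, every fixed tolerance $\delta>0$ permits the rate $1/N$, at the
unavoidable price of a factor $\delta^{-1/2}$. The method that achieves this
even satisfies $r_k^2\le(1+\delta)\min_{i\le k}r_i^2$, so its increases do not
accumulate.

Two features of the model matter. First, \eqref{eq:rebound} concerns every point
at which $T$ is evaluated, including trial points. Reporting only the best point
so far, in the manner of monotone FISTA \cite{BT}, makes the reported sequence
monotone but leaves the evaluated one oscillating. The evaluated sequence is the
relevant one when each query is actually implemented, as in a repeated game or a
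feedback loop. Second, the theorem is about worst-case guarantees. It does not
say that an accelerated method oscillates on every instance.

Section~\ref{sec:prelim} fixes the model and gives two lemmas on what past
evaluations imply about the next one. Section~\ref{sec:lower} proves the lower
bounds. Section~\ref{sec:halpern} analyzes the adaptive Halpern iteration, and
Section~\ref{sec:descent} constructs descent methods with asymptotically optimal
constant. Section~\ref{sec:splitting} returns to \eqref{eq:inclusion}, and
Section~\ref{sec:conclusion} lists open questions.

\section{Preliminaries}\label{sec:prelim}

An operator $A$ is $\rho$-comonotone if $\langle x-y,u-v\rangle\ge\rho\|u-v\|^2$
whenever $u\in Ax$ and $v\in Ay$. It is maximal if it has no proper extension
with this property. A map $B:\Hs\to\Hs$ is $\nu$-cocoercive, where $\nu>0$, if it
is $\nu$-comonotone, or equivalently if $\Id-2\nu B$ is nonexpansive. We write
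$J_{\gamma A}:=(\Id+\gamma A)^{-1}$ and $A_\gamma:=(\Id-J_{\gamma A})/\gamma$.
The set of nonexpansive maps $T:\Hs\to\Hs$ with $\Fix T\ne\emptyset$ is denoted
by $\Nc$.

\begin{definition}\label{def:method}
Fix $x_0\in\Hs$ and $N\ge1$. A \emph{method} chooses each $x_{k+1}$, $0\le k<N$,
as an arbitrary function of $(x_i,Tx_i)_{i\le k}$. It has \emph{rebounds at most}
$(\delta_k)$, where $\delta_k\ge0$, if \eqref{eq:rebound} holds for every
$T\in\Nc$. A \emph{descent method} is one with $\delta_k\equiv0$. We set
\[
E_N(\delta):=\inf\ \sup\{r_N:\ T\in\Nc,\ \dist(x_0,\Fix T)\le1\},
\]
the infimum being over all methods with rebounds at most $\delta_k\equiv\delta$.
\end{definition}

\begin{proposition}[see \cite{BC}]\label{prop:classical}
\leavevmode
\begin{enumerate}[label=(\arabic*),nosep]
\item (Kirszbraun--Valentine) A nonexpansive map from a subset of $\Hs$ to $\Hs$
extends to a nonexpansive map on $\Hs$.
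\item (Browder--G\"ohde--Kirk) A nonexpansive self-map of a closed ball has a
fixed point.
\item (Demiclosedness) If $T$ is nonexpansive, $x_k\rightharpoonup x$ and
$x_k-Tx_k\to0$, then $x\in\Fix T$.
\end{enumerate}
\end{proposition}

\begin{proposition}[{\cite[Lemma 2.1]{TD}}]\label{prop:FB}
Let $A$ be maximal $\rho$-comonotone, let $B$ be $\nu$-cocoercive, and let
$\max\{0,-2\rho\}<\gamma<2\nu$. Then $R_\gamma$ is $\Omega$-cocoercive with
$\Omega:=\frac{4\nu(\rho+\gamma)-\gamma^2}{4\gamma(\nu+\rho)}>0$.
\end{proposition}

The first lemma says that a method must allow for every answer that is consistent
with its history.

\begin{lemma}\label{lem:answer}
Run a method with rebounds at most $(\delta_k)$ on $T\in\Nc$, and let $k<N$. If
$y^\sharp\in\Hs$ satisfies
\begin{equation}\label{eq:consistent}
\|y^\sharp-Tx_i\|\le\|x_{k+1}-x_i\|\qquad(0\le i\le k),
\end{equation}
then $\|x_{k+1}-y^\sharp\|^2\le(1+\delta_k)r_k^2$.
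\end{lemma}

\begin{proof}
The assignment $x_i\mapsto Tx_i$ for $i\le k$, $x_{k+1}\mapsto y^\sharp$ is
nonexpansive. Extend it to $\Hs$, and compose it with the projection onto a ball
that contains these $k+2$ values. By Proposition~\ref{prop:classical} the
resulting map belongs to $\Nc$. On this map the method generates the same points
$x_0,\dots,x_{k+1}$, so \eqref{eq:rebound} gives the claim.
\end{proof}

The second lemma bounds the residual at a point that has not yet been evaluated.
Its first estimate is a form of Zarantonello's inequality \cite{Zar}; compare the
transportation formula of \cite{BSS}.

\begin{lemma}\label{lem:certificate}
Let $S:\Hs\to\Hs$ be nonexpansive, let $(y_i)$ be a finite family with
$t_i:=Sy_i$, and let $\lambda$ be a probability vector. Put
\[
\bar t:=\sum_i\lambda_it_i,\qquad
\bar g:=\sum_i\lambda_i(y_i-t_i),\qquad
\Psi(\lambda):=\sum_i\lambda_i\big(\|y_i-\bar t\|^2-\|t_i-\bar t\|^2\big).
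\]
Then $\|\bar t-S\bar t\|^2\le\Psi(\lambda)$, and
$\|\bar t-S^j\bar t\|\le j\|\bar g\|+\sqrt{j\Psi(\lambda)}$ for all $j\ge0$.
\end{lemma}

\begin{proof}
For $u\in\Hs$, average the inequalities $\|Su-t_i\|^2\le\|u-y_i\|^2$ and expand
around $\bar t$:
\[
\|Su-\bar t\|^2\le\|u-\bar t\|^2-2\langle u-\bar t,\bar g\rangle+\Psi(\lambda).
\]
The choice $u=\bar t$ gives the first estimate. With
$d_j:=\|S^j\bar t-\bar t\|$, the choice $u=S^j\bar t$ gives
$d_{j+1}^2\le(d_j+\|\bar g\|)^2+\Psi(\lambda)$. The second estimate follows by
induction.
\end{proof}

\section{Lower Bounds for Methods with Limited Rebounds}\label{sec:lower}

The lower bounds use the following assumption. The upper bounds do not need it.
\vskip1mm
\textbf{(H1)} The space $\Hs$ is separable and infinite-dimensional.
\vskip1mm
Under \textbf{(H1)} we identify $\Hs$ with $\ell^2(\mathbb C)$, equipped with the
real part of the usual inner product. The hard instance is a slowly contracting
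rotation, $Tx=\bar x+\tau(x-\bar x)$, where $\tau\in\mathbb C$ and
$\|x_0-\bar x\|=D>0$. After translating and scaling we may take $\bar x=0$ and
$D=1$. Set
\[
q:=|\tau|\in(0,1),\qquad \sigma:=1-q^2,\qquad \omega:=|1-\tau| .
\]
For the iterates of a method on this map, put
\[
a_k:=\|x_k\|^2,\qquad m_k:=\min_{i\le k}a_i,\qquad M_k:=\max_{i\le k}a_i .
\]
Then $r_k^2=\omega^2a_k$. Even a method that has guessed the fixed point cannot
move there quickly, because the unexplored ball around it might hide a large
residual. The next lemma quantifies this.

\begin{lemma}\label{lem:annulus}
Assume \textbf{(H1)} and $\sigma>\omega^2$, and put
$\kappa:=\omega^2/(\sigma-\omega^2)$. For a method with rebounds at most
$(\delta_k)$ and for $k<N$, the following assertions hold:
\begin{enumerate}[label=(\roman*),nosep]
\item $M_{k+1}\le(1+\omega\sqrt{\delta_k})^2M_k$;
\item $m_k-q^{-2}a_{k+1}\le\kappa\big((1+\delta_k)a_k-m_k\big)$.
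\end{enumerate}
\end{lemma}

\begin{proof}
(i) Suppose $a_{k+1}>M_k$. Let $y$ be the projection of $x_{k+1}$ onto the ball
of radius $\sqrt{M_k}$ centered at $0$, and write $x_{k+1}=(1+d)y$ with $d>0$.
The ball contains $x_0,\dots,x_k$, so $y^\sharp:=\tau y$ satisfies
\eqref{eq:consistent}. Since $\operatorname{Re}\tau\le1$, Lemma~\ref{lem:answer}
yields
\[
(\omega^2+d^2)M_k\le|1+d-\tau|^2M_k=\|x_{k+1}-y^\sharp\|^2
\le(1+\delta_k)\omega^2M_k .
\]
Hence $d\le\omega\sqrt{\delta_k}$.

(ii) Put $u:=q^{-2}a_{k+1}$. The right-hand side is nonnegative, so we may assume
$u<m_k$. Choose a unit vector $\xi$ orthogonal to $x_i$ and $\ii x_i$ for all
$i\le k+1$, and let
\[
y^\sharp:=q^{-2}\tau x_{k+1}+\sqrt{\sigma(m_k-u)}\;\xi .
\]
For $i\le k$ we have $\langle y^\sharp,\tau x_i\rangle=\langle x_{k+1},x_i\rangle$.
Therefore
\[
\|x_{k+1}-x_i\|^2-\|y^\sharp-\tau x_i\|^2
=q^2u+a_i-u-\sigma(m_k-u)-q^2a_i=\sigma(a_i-m_k)\ge0,
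\]
which is \eqref{eq:consistent}. Moreover
$|1-q^{-2}\tau|=|1-1/\bar\tau|=\omega/q$, so
\[
\|x_{k+1}-y^\sharp\|^2=\omega^2u+\sigma(m_k-u)
=\omega^2m_k+(\sigma-\omega^2)(m_k-u).
\]
By Lemma~\ref{lem:answer} this is at most $(1+\delta_k)\omega^2a_k$, which
proves (ii).
\end{proof}

\begin{theorem}\label{thm:lower}
Assume \textbf{(H1)}, and let $N\ge1$ and $D>0$.
\begin{enumerate}[label=(\roman*)]
\item Let $\delta_0,\dots,\delta_{N-1}\ge0$ have sum $\Delta\le N$. There is an
affine $T\in\Nc$ with $\dist(x_0,\Fix T)=D$ on which every method with rebounds
at most $(\delta_k)$ satisfies
\[
\min_{k\le N}r_k\ge\frac{D}{8\sqrt{(N+1)(1+\Delta)}} .
\]
\item There is an affine $T\in\Nc$ with $\dist(x_0,\Fix T)=D$ on which every
descent method satisfies
\[
r_N\ge\frac{D}{\sqrt{e(N+1)}} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We keep the normalization $D=1$.

(i) Let $\sigma:=\frac1{4(N+1)}$ and $\omega:=\frac1{4\sqrt{(N+1)(1+\Delta)}}$.
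A number $\tau$ with these parameters exists, because
$1-q\le\sigma\le\omega\le1+q$. We have $\kappa=1/(3+4\Delta)$.
Lemma~\ref{lem:annulus}(i) and the Cauchy--Schwarz inequality give
$M_N\le\exp(2\omega\sqrt{N\Delta})\le\sqrt e$.

Put $\varepsilon_k:=a_k-m_k\ge0$. We claim that
\begin{equation}\label{eq:amortize}
m_k-m_{k+1}\le\sigma m_k
+\kappa\,(\varepsilon_k-\varepsilon_{k+1}+\delta_ka_k).
\end{equation}
If $m_{k+1}=m_k$, the last bracket equals $(1+\delta_k)a_k-a_{k+1}$, which is
nonnegative by \eqref{eq:rebound}. Otherwise $m_{k+1}=a_{k+1}$ and
$\varepsilon_{k+1}=0$. Then $m_k-m_{k+1}=\sigma m_k+q^2(m_k-q^{-2}a_{k+1})$, and
Lemma~\ref{lem:annulus}(ii) applies. Summing \eqref{eq:amortize}, with $m_0=1$
and $\varepsilon_0=0$, we obtain
\[
1-m_N\le N\sigma+\kappa\Delta\sqrt e\le\frac{1+\sqrt e}{4}<\frac34 .
\]
Thus $\min_{k\le N}r_k=\omega\sqrt{m_N}\ge\omega/2$.

(ii) Choose $\varphi\in(0,\pi/2)$ with $\sin^2\varphi=1/(N+1)$, and let
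$\tau=qe^{\ii\varphi}$ with $0<q<\cos\varphi$. Then
$\sigma-\omega^2=2q(\cos\varphi-q)>0$. A descent method has $a_k=m_k$, so
Lemma~\ref{lem:annulus}(ii) gives $a_{k+1}\ge q^2a_k$. Hence $r_N\ge\omega q^N$.
As $q\uparrow\cos\varphi$, this bound tends to
\[
\sin\varphi\,\cos^N\varphi=\Big(\frac{N^N}{(N+1)^{N+1}}\Big)^{1/2}
>\frac1{\sqrt{e(N+1)}} ,
\]
so any $q$ close enough to $\cos\varphi$ works.
\end{proof}

\begin{corollary}
Assume \textbf{(H1)}. If a method with rebounds at most $(\delta_k)$ guarantees
$\min_{k\le N}r_k\le CD/(N+1)$ on $\Nc$ for some $C\ge1$, then
$1+\sum_{k<N}\delta_k\ge(N+1)/(64C^2)$.
\end{corollary}

\begin{proof}
This is clear if the sum exceeds $N$. Otherwise apply Theorem~\ref{thm:lower}(i).
\end{proof}

\begin{remark}[Randomization does not help]
Suppose that a randomized method satisfies \eqref{eq:rebound} almost surely for
each $T\in\Nc$. Then Theorem~\ref{thm:lower} holds almost surely, because
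countably many maps suffice to prove Lemma~\ref{lem:answer} for $T=\tau\Id$.
Indeed, for $(y',y'')$ in a countable dense subset of $\Hs^2$, fix a nonexpansive
map that sends $y'$ to $y''$ and agrees with $T$ on
$\{u:\|y''-Tu\|\le\|y'-u\|\}$. Compose it with the projections onto the balls of
integer radius centered at $0$. Suppose the conclusion of the lemma fails for some
$y^\sharp$, with $x_{k+1}\notin\{x_0,\dots,x_k\}$ as in both applications above.
Since $q<1$, moving $y^\sharp$ slightly towards $Tx_{k+1}$ makes
\eqref{eq:consistent} strict and preserves the failure. One of our countably many
maps, with $(y',y'')$ close to $(x_{k+1},y^\sharp)$, then reproduces the history
and violates \eqref{eq:rebound}.
\end{remark}

\begin{remark}[The obstruction is nonlinear]
The slow instance is affine, but \eqref{eq:rebound} must be required on nonlinear
maps as well. If $T$ is known to be affine, the residual at the mean of
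$x_0,Tx_0,\dots,T^{N-1}x_0$ is known in advance to be
$\|x_0-T^Nx_0\|/N\le2D/N$. Moving there in the last step, whenever this does not
increase the residual, gives descent together with the rate $1/N$.
\end{remark}

\section{An Adaptive Halpern Iteration with the Optimal Trade-off}
\label{sec:halpern}

The following algorithm takes an averaged step and then moves towards the anchor
$x_0$ as far as the unused tolerance allows. For $\delta=0$ it reduces to
\eqref{eq:KM} with $\alpha_k=\frac12$.

\begin{algorithm}[H]
\caption{Halpern iteration with limited rebounds}\label{alg:halpern}
\textbf{Require:} $x_0\in\Hs$ and $\delta\in[0,\frac14]$.\\
\textbf{Iterate:} for $k=0,1,\dots$
\begin{align*}
g_k&=\tfrac12(x_k-Tx_k),& t_k&=x_k-g_k,\\
m_k&=\min_{i\le k}\|g_i\|,& b_k&=\big((1+\delta)m_k^2-\|g_k\|^2\big)^{1/2},\\
\mu_k&=\min\{1,\;b_k/\|t_k-x_0\|\},& x_{k+1}&=\mu_kx_0+(1-\mu_k)t_k ,
\end{align*}
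with $\mu_k=0$ if $t_k=x_0$.
\end{algorithm}

In this section $T\in\Nc$, the point $\bar x$ is the projection of $x_0$ onto
$\Fix T$, and $s:=\sqrt\delta\le\frac12$. We translate so that $x_0=0$, and we
put $v_k:=t_k-x_{k+1}=\mu_kt_k$. The definitions give
\begin{equation}\label{eq:v}
\|v_k\|\le b_k\le sm_k,\qquad \langle v_k,x_{k+1}\rangle=b_k\|x_{k+1}\| .
\end{equation}
By induction, all $x_k$ and $t_k$ lie in the ball of radius $D$ around $\bar x$.
In particular $\|x_k\|\le2D$.

\subsection{Control of the Rebounds and a Lyapunov Functional}

\begin{lemma}\label{lem:budget}
Algorithm~\ref{alg:halpern} is well defined, and for all $k$,
\begin{equation}\label{eq:budget}
\|g_{k+1}\|^2+\|v_k+g_{k+1}-g_k\|^2\le(1+\delta)m_k^2,
\qquad \|g_k\|^2\le(1+\delta)m_k^2 .
\end{equation}
\end{lemma}

\begin{proof}
The second inequality says that $b_k$ is real, and it holds for $k=0$. Assume it
for $k$, and put $d:=g_{k+1}-g_k$. The map $\frac12(\Id-T)$ is $1$-cocoercive and
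$x_{k+1}-x_k=-(g_k+v_k)$, so $\|d\|^2+\langle d,g_k+v_k\rangle\le0$. Consequently
\[
\|g_k+d\|^2+\|v_k+d\|^2\le\|g_k\|^2+\|v_k\|^2\le\|g_k\|^2+b_k^2=(1+\delta)m_k^2 .
\]
This is the first inequality. Since $m_{k+1}$ equals $m_k$ or $\|g_{k+1}\|$, the
second one follows for $k+1$.
\end{proof}

For $\delta>0$ we introduce the functional
\[
\mathcal E_k:=\langle g_k,x_k\rangle-b_k\|x_k\|+\frac{2D(1+\delta)}{s}\,m_k .
\]

\begin{lemma}\label{lem:lyapunov}
If $0<\delta\le\frac14$, then $0\le\mathcal E_k\le4Dm_k/s$ and
$\mathcal E_{k+1}\le\mathcal E_k-\frac14m_k^2$ for all $k$.
\end{lemma}

\begin{proof}
By \eqref{eq:v}, \eqref{eq:budget} and $\|x_k\|\le2D$,
\[
2Dm_k\Big(\frac1s-\sqrt{1+\delta}\Big)\le\mathcal E_k
\le2Dm_k\Big(\sqrt{1+\delta}+\frac{1+\delta}s\Big).
\]
As $s\le\frac12$, this gives the two bounds on $\mathcal E_k$.

Put $\tilde b:=((1+\delta)m_k^2-\|g_{k+1}\|^2)^{1/2}$, so that
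$\tilde b^2-b_{k+1}^2=(1+\delta)(m_k^2-m_{k+1}^2)$. If $m_{k+1}<m_k$, then
$b_{k+1}=sm_{k+1}$ and $\tilde b\ge sm_k$. Hence, in all cases,
\begin{equation}\label{eq:overflow}
\tilde b\le b_{k+1}+\frac{1+\delta}{s}(m_k-m_{k+1}).
\end{equation}
By \eqref{eq:budget}, $\|v_k+g_{k+1}-g_k\|\le\tilde b$. Taking the inner product
with $x_{k+1}$ and using \eqref{eq:v}, we get
\[
b_k\|x_{k+1}\|+\langle g_{k+1}-g_k,x_{k+1}\rangle\le\tilde b\,\|x_{k+1}\| .
\]
Let $u:=x_k-x_{k+1}=g_k+v_k$. Inserting \eqref{eq:overflow} and
$\|x_{k+1}\|\ge\|x_k\|-\|u\|$ yields
\[
\mathcal E_{k+1}\le\mathcal E_k-\big(\langle g_k,u\rangle-b_k\|u\|\big).
\]
Finally, $2\langle g_k,u\rangle\ge\|g_k\|^2+\|u\|^2-b_k^2$ and
$\|u\|-b_k\ge\|g_k\|-2b_k\ge0$. Therefore
\[
\langle g_k,u\rangle-b_k\|u\|
\ge\tfrac12\big(\|g_k\|^2-2b_k^2+(\|u\|-b_k)^2\big)
\ge(\|g_k\|-b_k)^2\ge\tfrac14m_k^2 .\qedhere
\]
\end{proof}

\subsection{Convergence Rate and Convergence of the Iterates}

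\begin{theorem}\label{thm:halpern}
Let $T\in\Nc$ and $\delta\in[0,\frac14]$. Algorithm~\ref{alg:halpern} has the
following properties:
\begin{enumerate}[label=(\roman*)]
\item $r_k^2\le(1+\delta)\min_{i\le k}r_i^2$ for all $k\ge0$;
\item $r_N\le102\,D/\sqrt{(N+1)(1+\delta N)}$ for all $N\ge0$;
\item $(x_k)$ converges weakly to a fixed point of $T$. If $\sum_k\mu_k=+\infty$,
it converges strongly to $\bar x$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assertion (i) is contained in \eqref{eq:budget}, because $r_k=2\|g_k\|$. It also
shows that $r_N\le\sqrt5\,m_N$.

For (ii), suppose first that $\delta N\ge1$. Put $K:=16D/s$ and
$\Sigma_i:=\sum_{k\ge i}m_k^2$. Lemma~\ref{lem:lyapunov} gives
$\Sigma_i\le4\mathcal E_i\le Km_i$. We may assume $D>0$. Then $\Sigma_0\le K^2$
and $\Sigma_{i+1}\le\Sigma_i-\Sigma_i^2/K^2$, whence $\Sigma_i\le K^2/(i+1)$.
Since $(N-i+1)m_N^2\le\Sigma_i$, the choice $i=\lfloor N/2\rfloor$ gives
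$m_N\le2K/(N+1)$. As $1+\delta N\le2\delta(N+1)$, we conclude that
\[
r_N\le\frac{32\sqrt5\,D}{s(N+1)}
\le\frac{32\sqrt{10}\,D}{\sqrt{(N+1)(1+\delta N)}},\qquad 32\sqrt{10}<102 .
\]
Suppose now that $\delta N<1$. The distances from $x_{k+1}$ and $t_k$ to $\bar x$
are at most $D$ and differ by at most $sm_k$. Hence
\[
\|x_{k+1}-\bar x\|^2\le\|x_k-\bar x\|^2-\|g_k\|^2+2Dsm_k
\le\|x_k-\bar x\|^2-\tfrac12m_k^2+2\delta D^2 .
\]
Summation gives $(N+1)m_N^2\le2D^2+4\delta(N+1)D^2\le7D^2$. This implies (ii),
since $1+\delta N<2$.

For (iii), note that $r_k\to0$, so every weak cluster point of $(x_k)$ lies in
$\Fix T$. If $\sum_k\mu_k<+\infty$, the inequality
$\|x_{k+1}-z\|\le\|x_k-z\|+\mu_k\|x_0-z\|$ shows that $\|x_k-z\|$ converges for
each $z\in\Fix T$, and Opial's lemma gives weak convergence. If
$\sum_k\mu_k=+\infty$, we use the standard estimate \cite{Xu}
\[
\|x_{k+1}-\bar x\|^2\le(1-\mu_k)\|x_k-\bar x\|^2
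+2\mu_k\langle x_0-\bar x,x_{k+1}-\bar x\rangle .
\]
The inner product has nonpositive upper limit, because $\bar x$ is the projection
of $x_0$ onto $\Fix T$. Iterating the estimate gives $x_k\to\bar x$.
\end{proof}

Theorems~\ref{thm:lower}(i) and \ref{thm:halpern} prove Theorem~\ref{thm:main}(i).
For $\delta\in(\frac14,1]$ we run the algorithm with tolerance $\frac14$, which
costs at most a factor $2$.

\section{Descent Methods with the Optimal Constant}\label{sec:descent}

Iteration \eqref{eq:KM} cannot reach the bound of Theorem~\ref{thm:lower}(ii),
even with exact line search. Indeed, for the rotation $T=e^{2\ii\varphi}\Id$ we
have $|1-\alpha+\alpha e^{2\ii\varphi}|\ge\cos\varphi$ for all real $\alpha$. With
$\sin^2\varphi=1/(N+1)$ this gives $r_N\ge2D/\sqrt{e(N+1)}$.

We gain the missing factor $2$ as follows. The method takes almost full steps,
and it jumps to an average of earlier points whenever Lemma~\ref{lem:certificate}
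certifies descent. We will see that either the jumps reduce the residual quickly,
or their repeated failure forces $T$ to behave like a firmly nonexpansive map
along the orbit.

\subsection{The Algorithm}

Fix $\theta\in(0,\frac14)$ and a large horizon $N$, and set
\begin{gather*}
S:=\theta\Id+(1-\theta)T,\qquad g:=\Id-S=(1-\theta)(\Id-T),\\
h:=\lceil N^{1/4}\rceil,\qquad n:=\lceil N^{7/8}\rceil,\qquad
N_0:=\lceil\theta N\rceil,\qquad L:=N-2N_0 .
\end{gather*}
A step $x\mapsto Sx$ is called \emph{plain}. The function $\Psi$ is that of
Lemma~\ref{lem:certificate}.

\begin{algorithm}[H]
\caption{Descent method with certified averaging}\label{alg:descent}
\textbf{Phase I:} Take $N_0$ plain steps from $x_0$ and call the result $y_0$.\\
\textbf{Phase II:} For $k=0,\dots,L-1$, set $t_k=Sy_k$, $G_k=\|y_k-t_k\|^2$ and
$w_k=1$. Then use the first applicable rule.
\begin{enumerate}[label=(\alph*),nosep]
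\item If $k\ge n$ and $\Psi(\lambda)\le G_k$ for the probability vector $\lambda$
proportional to $(w_i)_{k-n\le i<k}$, set $y_{k+1}=\sum_i\lambda_it_i$ and leave
Phase II.
\item If $k\ge h$, the steps $k-h,\dots,k-1$ were plain, and $\Psi(\lambda)\le G_k$
for $\lambda_{k-h}=\lambda_k=\frac12$, set $y_{k+1}=\frac12(t_{k-h}+t_k)$ and
reset $w_i=\frac12$ for $k-h<i\le k$.
\item Take the plain step $y_{k+1}=t_k$.
\end{enumerate}
\textbf{Phase III:} Take plain steps until $N$ steps have been made in total.\\
\textbf{Return:} The last point $x_N$.
\end{algorithm}

\subsection{Asymptotic Analysis}

We measure progress by the smoothed residual
\[
p(x):=\frac{x-S^hx}{h}=\frac1h\sum_{j=0}^{h-1}g(S^jx).
\]

\begin{lemma}\label{lem:proxy}
For every $x\in\Hs$ the following assertions hold:
\begin{enumerate}[label=(\roman*),nosep]
\item $\|p(x)\|\le\|g(x)\|$ and
$\|g(x)-p(x)\|^2\le\frac h\theta\big(\|g(x)\|^2-\|g(S^hx)\|^2\big)$;
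\item $\theta\|p(x')-p(x)\|^2\le\|p(x)\|^2-\|p(x')\|^2$, both for $x'=Sx$ and for
$x'=\frac12(x+S^hx)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $T$ is nonexpansive,
\begin{equation}\label{eq:averaged}
\|Su-Su'\|^2\le\|u-u'\|^2-\theta\|g(u)-g(u')\|^2\qquad(u,u'\in\Hs).
\end{equation}
For $u'=Su$ this reads $\theta\|g(u)-g(Su)\|^2\le\|g(u)\|^2-\|g(Su)\|^2$. So
$\|g(S^jx)\|$ is nonincreasing in $j$, and the Cauchy--Schwarz inequality gives
$\|g(x)-g(S^jx)\|^2\le\frac h\theta(\|g(x)\|^2-\|g(S^hx)\|^2)$ for $j\le h$.
Averaging over $j$ proves (i).

For $x'=Sx$, assertion (ii) is \eqref{eq:averaged} for the pair $(x,S^hx)$,
because $g(x)-g(S^hx)=h(p(x)-p(Sx))$. The map $V:=\frac12(\Id+S^h)$ is firmly
nonexpansive and $\Id-V=\frac h2p$. Applying firm nonexpansiveness to the pair
$(x,Vx)$ gives the other case.
\end{proof}

\begin{theorem}\label{thm:descent}
Algorithm~\ref{alg:descent} is a descent method. For fixed $\theta\in(0,\frac14)$
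and $N\to\infty$, it satisfies
\[
r_N\le\frac{1+o(1)}{(1-\theta)\sqrt{1-2\theta}}\cdot\frac{D}{\sqrt{eN}}
\qquad\text{uniformly in }T\in\Nc .
\]
\end{theorem}

\begin{proof}
Plain steps do not increase $\|g\|$, and by Lemma~\ref{lem:certificate} neither do
rules (a) and (b). So the algorithm is a descent method.

By scaling, assume $D=1$, and let $\bar x$ be the fixed point nearest to $x_0$.
All iterates, their images under $S$ and their averages lie in the unit ball
around $\bar x$. Constants in $\Oc(\cdot)$ depend only on $\theta$. Summing
\eqref{eq:averaged} with $u'=\bar x$ over Phase I gives
\[
G_k\le G_0\le\frac1{\theta^2N}.
\]
Each use of rule (b), at a step $k$, creates a \emph{block} $\{k-h+1,\dots,k\}$.
Distinct blocks are separated by at least one index of weight $1$, and steps of
weight $1$ are plain. For a block we have $y_{k+1}=\frac12(y_{k-h+1}+t_k)$.
Hence, for every $c\in\Hs$,
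\begin{equation}\label{eq:block}
\begin{aligned}
\sum_{i=k-h+1}^k\tfrac12(y_i-t_i)&=y_{k-h+1}-y_{k+1},\\
\sum_{i=k-h+1}^k\tfrac12\big(\|y_i-c\|^2-\|t_i-c\|^2\big)
&\le\|y_{k-h+1}-c\|^2-\|y_{k+1}-c\|^2 .
\end{aligned}
\end{equation}
The second line follows by telescoping and convexity of $\|\cdot-c\|^2$.

\medskip\noindent\textbf{(1) Reduction to the smoothed residual.}
Let $\hat y$ be the point at which Phase III starts. This phase has at least $N_0$
steps. For one of the points $x=S^{jh}\hat y$ with $0\le j<\lfloor N_0/h\rfloor$,
we have $\|g(x)\|^2-\|g(S^hx)\|^2=\Oc(h/N^2)$. Lemma~\ref{lem:proxy} then gives
\[
(1-\theta)r_N\le\|g(x)\|\le\|p(x)\|+\Oc(h/N)\le\|p(\hat y)\|+\Oc(N^{-3/4}).
\]
Since $L/N\to1-2\theta$, it suffices to prove that, uniformly in $T$,
\begin{equation}\label{eq:goal}
L\|p(\hat y)\|^2\le e^{-1}+o(1).
\end{equation}

Suppose that rule (a) is used. At most one block is cut by the left end of its
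window. By \eqref{eq:block}, the sum $\sum w_i(y_i-t_i)$ over the window therefore
has norm at most $2+h\sqrt{G_0}=\Oc(1)$. The total weight is at least $n/2$, so
$\|\bar g\|=\Oc(1/n)$. Lemma~\ref{lem:certificate} with $j=h$ gives
$\|p(\hat y)\|\le\Oc(1/n)+\sqrt{G_0/h}=\Oc(N^{-5/8})$, and \eqref{eq:goal} holds.

If \eqref{eq:goal} fails, there are thus a constant $\eta>1/e$ and a sequence of
instances with $N\to\infty$ in which rule (a) is never used and
$L\|p(y_L)\|^2\ge\eta$. We work along this sequence. From now on $w_i$ denotes the
final weight, and $w_L:=1$.

\medskip\noindent\textbf{(2) Blocks are rare.}
Put $z_i:=y_i$ if $w_i=1$, and $z_i:=y_{k-h+1}$ if $i$ lies in the block that ends
at $k$. Then
\[
z_{i+1}=\begin{cases}
Sz_i=t_i&\text{if }w_i=1,\\
\frac12(z_i+S^hz_i)&\text{if $i$ is the last index of a block},\\
z_i&\text{otherwise}.
\end{cases}
\]
Let $p_i:=p(z_i)$ and $P_i:=\|p_i\|^2$. By Lemma~\ref{lem:proxy},
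\begin{equation}\label{eq:crude}
\theta\|p_{i+1}-p_i\|^2\le P_i-P_{i+1},\qquad \eta/L\le P_i\le G_0 .
\end{equation}
The sequence $\|z_i-\bar x\|^2\le1$ is nonincreasing, and it drops by at least
$\frac14h^2P_i$ at the end of each block. So there are $\Oc(N/h^2)$ blocks, and
they contain $\Oc(N/h)=\Oc(N^{3/4})$ indices in total.

\medskip\noindent\textbf{(3) Failure of rule (a) makes the variance decrease.}
For $0\le a\le L-n$, with sums over $a\le i<a+n$, define
\[
W_a:=\sum w_i=n-\Oc(N^{3/4}),\qquad c_a:=\frac1{W_a}\sum w_it_i,\qquad
Q_a:=\sum w_i\|t_i-c_a\|^2 .
\]
A weighted mean minimizes the weighted sum of squared distances. Hence $Q_0\le n$
and, for $a<L-n$,
\begin{equation}\label{eq:slide}
Q_{a+1}\le Q_a+w_{a+n}\|t_{a+n}-c_a\|^2-w_a\|t_a-c_a\|^2 .
\end{equation}
Suppose that $w_a=w_{a+n}=1$. Then the window cuts no block, and its weights were
already final at step $a+n$. The test in rule (a) failed at that step, so
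\eqref{eq:block} gives
\[
W_aP_{a+n}\le W_aG_{a+n}<\sum w_i\big(\|y_i-c_a\|^2-\|t_i-c_a\|^2\big)
\le\|y_a-c_a\|^2-\|y_{a+n}-c_a\|^2 .
\]
As $\|y_i-t_i\|=\Oc(N^{-1/2})$, inequality \eqref{eq:slide} yields
\[
Q_{a+1}\le Q_a-nP_{a+n}+\Oc(N^{-1/4}).
\]
For the remaining $\Oc(N^{3/4})$ values of $a$, the same inequality holds with
error $\Oc(1)$. We sum, divide by $n$, and use $\sum_{i<n}P_i=\Oc(N^{-1/8})$ to
obtain
\begin{equation}\label{eq:variance}
\frac{Q_a}{n}\le1-\sum_{i<a}P_i+\Oc(N^{-1/8})\qquad(0\le a\le L-n).
\end{equation}

\medskip\noindent\textbf{(4) Failure of rule (b) makes the residual decrease.}
Let $i+h<L$ and $w_i=1$. Then the steps $i,\dots,i+h-1$ are plain, so
$y_{i+h}=S^hy_i$. Call $i$ \emph{regular} if step $i+h$ is plain as well. By step
(2), all but $\Oc(N^{3/4})$ indices are regular. For
$\lambda_i=\lambda_{i+h}=\frac12$, a direct expansion gives
\begin{align*}
2\Psi(\lambda)&=G_i+G_{i+h}+\langle g(y_i)-g(y_{i+h}),\,t_i-t_{i+h}\rangle\\
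&=G_i+G_{i+h}+h^2\langle p_i-p_{i+1},p_{i+1}\rangle .
\end{align*}
If $i$ is regular, the test in rule (b) failed at step $i+h$, which means
$\Psi(\lambda)>G_{i+h}$. Hence
\begin{equation}\label{eq:sharp}
\|p_{i+1}-p_i\|^2=P_i-P_{i+1}-2\langle p_i-p_{i+1},p_{i+1}\rangle
\le P_i-P_{i+1}+\frac{2}{h^2}(G_i-G_{i+h}).
\end{equation}
Compared with \eqref{eq:crude}, the factor $\theta$ has disappeared. The error
terms are controlled by $\sum_i(G_i-G_{i+h})\le hG_0$.

\medskip\noindent\textbf{(5) Summation by parts.}
Fix $0\le\alpha<\beta<1$. Cut the interval
$[\lfloor\alpha L\rfloor,\lfloor\beta L\rfloor)$ into consecutive windows of length
$n$, and discard a remainder shorter than $n$. Let $I$ be the union of these
windows, and put $c(i):=c_a$ for $i$ in the window that starts at $a$. There are
$\Oc(N^{1/8})$ windows and $\|p_i\|=\Oc(N^{-1/2})$. Summing by parts in each window
therefore gives
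\begin{equation}\label{eq:parts}
\sum_{i\in I}\langle p_i,z_i-z_{i+1}\rangle
=\sum_{i\in I}\langle p_{i+1}-p_i,\,z_{i+1}-c(i)\rangle+o(1).
\end{equation}

Consider the left-hand side. If $w_i=1$, Lemma~\ref{lem:proxy}(i) shows that
\[
\langle p_i,z_i-z_{i+1}\rangle=\langle p_i,g(y_i)\rangle
\ge P_i-\tfrac12\|g(y_i)-p_i\|^2\ge P_i-\frac{h}{2\theta}(G_i-G_{i+h}).
\]
These errors add up to $\Oc(h^2/N)=o(1)$.If $w_i=\frac12$, the term equals $0$ or $\frac h2P_i$, and such indices contribute
only $o(1)$ to $\sum P_i$. So the left-hand side is at least
$\sum_{i\in I}P_i-o(1)$.

Consider the right-hand side. By \eqref{eq:crude} and the Cauchy--Schwarz
inequality, the irregular indices contribute $\Oc((N^{3/4}P_0)^{1/2})=o(1)$. For
regular indices we have $z_{i+1}=t_i$ and $w_i=1$. We apply the Cauchy--Schwarz
inequality to them, with \eqref{eq:sharp} for the first factor and
\eqref{eq:variance} for the second. Altogether,
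\begin{equation}\label{eq:discrete}
\Big(\sum_{i\in I}P_i\Big)^2\le
\big(LP_{\lfloor\alpha L\rfloor}-LP_{\lfloor\beta L\rfloor}\big)\,(\beta-\alpha)
\Big(1-\sum_{i<\lfloor\alpha L\rfloor}P_i\Big)+o(1).
\end{equation}

\medskip\noindent\textbf{(6) The limiting differential inequality.}
The functions $\alpha\mapsto LP_{\lfloor\alpha L\rfloor}$ on $[0,1]$ are
nonincreasing, with values in $[\eta,\theta^{-2}]$. By Helly's theorem, a
subsequence converges pointwise to a nonincreasing function $f\ge\eta$. With
$X(\alpha):=1-\int_0^\alpha f$, inequality \eqref{eq:discrete} becomes
\[
\Big(\int_\alpha^\beta f\Big)^2\le\big(f(\alpha)-f(\beta)\big)(\beta-\alpha)X(\alpha)
\qquad(0\le\alpha<\beta<1).
\]
Thus $X>0$ on $[0,1)$. Letting $\beta\downarrow\alpha$ gives $f'\le-f^2/X$ almost
everywhere, that is, $(\log f)'\le(\log X)'$. The function $\log X$ is locally
absolutely continuous, and an increment of the nonincreasing function $\log f$ is
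at most the integral of its derivative. So $f/X$ is nonincreasing.

Fix $\beta\in(0,1)$ and put $\zeta:=f(\beta)/X(\beta)$. Then $X'=-f\le-\zeta X$
almost everywhere on $[0,\beta]$, and
\[
\eta\le f(\beta)=\zeta X(\beta)\le\zeta e^{-\zeta\beta}\le\frac1{e\beta}.
\]
Letting $\beta\uparrow1$ contradicts $\eta>1/e$. This proves \eqref{eq:goal}.
\end{proof}

Letting $N\to\infty$ and then $\theta\downarrow0$ gives
$\limsup_N\sqrt{eN}\,E_N(0)\le1$. Together with Theorem~\ref{thm:lower}(ii), this
proves Theorem~\ref{thm:main}(ii).

\section{Application to Splitting Algorithms}\label{sec:splitting}

We return to \eqref{eq:inclusion}, with the operator assumptions of \cite{TD} and a
fixed step size.
\vskip1mm
\textbf{(H2)} The parameters satisfy $\max\{0,-2\rho\}<\gamma<2\nu$. The operator
$A$ is maximal $\rho$-comonotone, $B$ is $\nu$-cocoercive, and
$\zer(A+B)\ne\emptyset$.
\vskip1mm
A \emph{splitting method} is a deterministic method that evaluates $B$ only at its
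iterates. It may use resolvents of $A$ freely, with any step sizes. This includes
the algorithm of \cite{TD}, whose extrapolated points are the iterates in our
sense. Rebounds are now measured by $\|R_\gamma x_k\|$, over all pairs $(A,B)$ that
satisfy \textbf{(H2)} with the given $\rho,\nu,\gamma$. We put
$D:=\dist(x_0,\zer(A+B))$.

\begin{theorem}\label{thm:splitting}
Assume \textbf{(H1)}, and fix $\rho,\nu,\gamma$ as in \textbf{(H2)}.
\begin{enumerate}[label=(\roman*)]
\item Let $\delta\in[0,1]$, $N\ge1$ and $D>0$. There is a pair satisfying
\textbf{(H2)}, with initial distance $D$, on which every splitting method with
rebounds at most $\delta$ has
\[
\min_{k\le N}\|R_\gamma x_k\|\ge\frac{\gamma D}{16\nu\sqrt{(N+1)(1+\delta N)}} .
\]
\item Let $\delta\in[0,\frac14]$. Under \textbf{(H2)}, Algorithm~\ref{alg:halpern}
with $g_k=\Omega R_\gamma x_k$ uses one evaluation of $B$ and one of $J_{\gamma A}$
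per step. It converges weakly to a point of $\zer(A+B)$, and for all $N$,
\[
\|R_\gamma x_N\|^2\le(1+\delta)\min_{k\le N}\|R_\gamma x_k\|^2,\qquad
\|R_\gamma x_N\|\le\frac{51D}{\Omega\sqrt{(N+1)(1+\delta N)}} .
\]
\item For the equation $Bx=0$, the minimax value of $\|Bx_N\|$ over descent
methods is $(1+o(1))D/(2\nu\sqrt{eN})$. For the inclusion $0\in Ax$, with $A$
accessed only through $J_{\gamma A}$ at the iterates, the minimax value of
$\|A_\gamma x_N\|$ over descent methods is $(1+o(1))D/(2(\gamma+\rho)\sqrt{eN})$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The operator $A=0$ is maximal $\rho$-comonotone, and its resolvents carry no
information. For $T\in\Nc$, the map $B:=(\Id-T)/(2\nu)$ is $\nu$-cocoercive, and
$R_\gamma=\frac\gamma{2\nu}(\Id-T)$. A splitting method therefore induces a method
on $\Nc$ with the same rebounds, and Theorem~\ref{thm:lower}(i) applies.

(ii) By Proposition~\ref{prop:FB}, the map $T:=\Id-2\Omega R_\gamma$ is
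nonexpansive, and $\Fix T=\zer(A+B)$. Apply Theorem~\ref{thm:halpern}.

(iii) By Theorem~\ref{thm:main}(ii), it suffices to check that $\Id-2\nu B$ and
$\Id-2(\gamma+\rho)A_\gamma$ range over exactly the nonexpansive maps of $\Hs$.
This is clear for $B$. For $A$, the map $A_\gamma$ is everywhere defined and
$(\gamma+\rho)$-cocoercive \cite{BMW}. Conversely, let $C$ be
$(\gamma+\rho)$-cocoercive. The operator $A$ with graph
$\{(x-\gamma Cx,Cx):x\in\Hs\}$ is $\rho$-comonotone and satisfies $A_\gamma=C$. It
is maximal, because its resolvent is everywhere defined and, as $\gamma+\rho>0$,
the resolvent of any $\rho$-comonotone extension is single-valued.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

In a separable infinite-dimensional Hilbert space, limiting the growth of the
squared residual to a factor $1+\delta$ per evaluation, with $\delta\in[0,1]$,
leads to the optimal worst-case order $(N+\delta N^2)^{-1/2}$. This holds for
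nonexpansive maps and for forward-backward splitting of comonotone inclusions.
Guaranteed descent rules out acceleration, although it allows asymptotically four
times fewer evaluations than the Krasnosel'ski\u{\i}--Mann iteration in the worst
case. Any fixed positive tolerance restores the rate $1/N$.

We have not determined the optimal constant for $\delta>0$, and the lower bounds
are not proved in a fixed finite dimension. It also remains open which rates are
possible if one bounds only the total oscillation along each run, or if one asks
for monotone distances to the solutions in place of monotone residuals.

\end{document}
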